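# Alternation without Extrapolation for Solving Large Random Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for matrix games normally use extrapolation or an extra gradient step to make their iterates converge. Alternating gradient descent-ascent uses neither, and it is known to cycle. We show that it nevertheless converges on $n\times n$ Gaussian games in the limit $n\to\infty$. For every stepsize below $2\sqrt2/L$, where $L$ is the norm of the payoff matrix, the last iterate approaches the equilibrium at rate $\Theta(1/T)$. No entrywise first-order method is faster, and convergence fails above this stepsize. In a Euclidean version of the saddle-point residual, uniform averaging has rate $\Theta(1/T)$, linear averaging $O(\log T/T^2)$, and quadratic averaging $O(1/T^2)$. The upper bounds extend to CFR$^+$ under the hypothesis that its regrets stay bounded.

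## 1 Introduction

We study matrix games

$$\min_{x\in\Delta^n}\max_{y\in\Delta^n}x^\top Ay, \tag{1}$$

where $A$ has independent standard normal entries. Kroer [2019] uses these games to test two ingredients of CFR$^+$ [Tammelin et al., 2015] in first-order methods: increasing averaging and alternation. Increasing averaging helps greatly. He concludes that alternation does not carry over, because the primal-dual algorithm [Chambolle and Pock, 2011], which alternates, performs almost exactly like mirror prox [Nemirovski, 2004], which does not.

Both algorithms, however, contain a correction step that damps oscillations. We ask what alternation achieves when that step is removed. Deleting the extrapolation from the primal-dual algorithm leaves alternating gradient descent-ascent ($\mathcal{ALT}$):

$$x^{t+1}=\Pi(x^t-\eta Ay^t),\qquad y^{t+1}=\Pi(y^t+\eta A^\top x^{t+1}). \tag{2}$$

Here $\Pi$ is Euclidean projection onto the simplex and $x^0,y^0$ are uniform. We write $\eta=\tau/\sqrt n$. Since $L=\|A\|\sim2\sqrt n$, we have $\eta\sim2\tau/L$.

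Existing theory predicts cycling. Without constraints, $\mathcal{ALT}$ conserves a positive definite quadratic form when $\eta<2/L$ [Bailey et al., 2020], and it is unstable when $\eta>2/L$. The same conservation law holds near a strictly complementary mixed equilibrium of any fixed game. Nan et al. [2025] show, for games with an interior equilibrium, that collisions with the boundary of the simplex dissipate this energy, and they use this to analyze the uniform average. The strongest result we know is that of Nan et al. [2026]. They prove an $O(1/T)$ rate for the uniform average in every matrix game, and exhibit a game in which the last iterate does not converge.

Large random games behave differently. Let $(x^\star,y^\star)$ be the equilibrium of (1), and let $d_T$ be the limit in probability of $\sqrt n\,\|(x^T,y^T)-(x^\star,y^\star)\|_2$ as $n\to\infty$. With this normalization $d_0$ is a positive constant. We prove the following.

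- If $0<\tau<\sqrt2$, then $d_T=\Theta(1/T)$. This order is optimal among the first-order methods defined in Section 4.
- If $\tau>\sqrt2$, then $d_T\not\to0$. The stepsize threshold is therefore $2\sqrt2/L$, which exceeds the unconstrained stability limit.
- Below the threshold, weights $t^q$ give a residual of order $T^{-1-\min(q,1)}$, up to a logarithm at $q=1$. These exponents are exact.

Kroer [2019] anticipates a rate of $\log T/T^2$ for linear averaging when the error of the iterates decays like $1/t$, and asks when such decay can be proved (see also Gao et al. [2021]). On square Gaussian games, projection and alternation are enough. The intuition is that at distance $r$ from equilibrium, a fraction of order $r$ of the coordinates still collides with the boundary. The collisions remove energy of order $r^3$ per step from a total of order $r^2$.

Earlier average-case work concerns unconstrained bilinear games, where the iterations are linear [Domingo-Enrich et al., 2020], or gives bounds polynomial in the dimension for methods that already converge on every instance [Anagnostides and Sandholm, 2024, Xiong, 2025]. The equilibrium and value of (1) are studied by Berg and Engel [1998] and Cosson and Massoulié [2026].

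All our results take $n\to\infty$ before $T\to\infty$, and the conservation law above shows that the order matters. We do not settle the endpoint $\tau=\sqrt2$. Our result for CFR$^+$ is conditional; the others are not.

## 2 Notation

We write $a_\pm=\max(\pm a,0)$. Constants $c,C>0$ may depend on $\tau$ and $q$, but not on the iteration number. We measure error by

$$\rho(x,y)=\min_{v\in\mathbb R}\Big(\|(A^\top x-v\mathbf 1)_+\|_2+\|(v\mathbf 1-Ay)_+\|_2\Big).$$

With $\ell_\infty$ norms this would be the usual saddle-point residual. The Euclidean version has a finite, nonzero limit as $n\to\infty$, and our averaging rates refer to it.

We work in a deterministic *limit game*. Section 4 proves that it describes (1) as $n\to\infty$. Its ingredients are as follows.

- $\mathcal H$ is the $L^2$ space of independent standard normals $\omega_{j,i}$, $j,i\ge1$. Those with first index at most $j$ generate $\mathcal F_j$. We write $E_j$ for conditional expectation given $\mathcal F_j$, with $E_0=E$ and $E_{-1}=0$.
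- For each $j\ge0$, choose an orthonormal basis $(e_{j,i})_i$ of the range of $E_j-E_{j-1}$, and set $\Gamma e_{j,i}=\omega_{j+1,i}$. Then $\Gamma$ is an isometry of $\mathcal H$, and the variables $\Gamma f$ are centered and jointly Gaussian. Moreover, $E_{j+1}\Gamma=\Gamma E_j$, and $\Gamma(f-E_jf)$ is independent of $\mathcal F_{j+1}$.
- Both players have strategy set $\Delta=\{z\in\mathcal H:z\ge0,\ Ez=1\}$. Projection onto $\Delta$ has the form $f\mapsto(f+\text{constant})_+$.
- The skew-adjoint operator $K=\Gamma-\Gamma^*$ represents both $A/\sqrt n$ and $-A^\top/\sqrt n$. It maps $\mathcal F_j$-measurable variables to $\mathcal F_{j+1}$-measurable ones.

The splitting of $K$ is modeled on the creation and annihilation operators of free probability [Voiculescu, 1991]. In the limit game,

$$\rho(x,y)=\min_v\big(\|(-v-Kx)_+\|+\|(v-Ky)_+\|\big).$$

Define $\Psi f=\sqrt2(\Gamma f)_-$, a message-passing step of the kind used by Montanari and Richard [2016]. It preserves norms, and $E\Psi f=\|f\|/\sqrt\pi$. If $f$ and $f'$ make an angle $\phi\in[0,\pi]$, then $\Psi f$ and $\Psi f'$ make the angle $\chi(\phi)$, where

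$$\cos\chi(\phi)=\cos\phi+\frac{\sin\phi-\phi\cos\phi}{\pi}$$

[Cho and Saul, 2009]. The function $\chi$ is continuous and increasing, $0<\chi(\phi)<\phi$ for $\phi>0$, and $\chi(\phi)=\phi-O(\phi^2)$. Hence its iterates from a positive starting point tend to zero, and the $j$th is at least $c/(j+1)$. The same recursion occurs in deep ReLU networks [Hayou et al., 2019].

**Lemma 1.** *There is $z^*\in\Delta$ with $\Psi z^*=z^*$ and $\|z^*\|^2=\pi$. Writing $\xi=\Gamma z^*$ and $s^*=\xi_+$, we have*

$$z^*=\sqrt2\,\xi_-,\qquad \Gamma^*z^*=-z^*/\sqrt2,\qquad Kz^*=s^*.$$

*In particular, $(z^*,z^*)$ is an equilibrium.*

*Proof.* Iterate $\Psi$ from the constant $\sqrt\pi$. The angle between the $j$th iterate and any later one is at most $\chi^j(\pi/2)$. So the iterates converge to a fixed point, which has norm $\sqrt\pi$ and mean one. Gaussian integration by parts gives $\langle\sqrt2\xi_-,\Gamma f\rangle=-\langle z^*,f\rangle/\sqrt2$ for all $f$. Therefore $Kz^*=\xi+\xi_-=\xi_+$. □

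For lower bounds we use the seminorm $[f]=\min_{v\in\mathbb R}\langle z^*,|f-v|\rangle\le\sqrt\pi\|f\|$. The next lemma is in the spirit of Celentano et al. [2020].

**Lemma 2.** *If $f\in\mathcal H$ is $\mathcal F_j$-measurable, then $[f-z^*]\ge c/(j+1)$. If also $f\in\Delta$, then $\langle s^*,f\rangle>0$.*

*Proof.* Define $\phi_j\in[0,\pi/2]$ by $\|E_jz^*\|^2=\pi\cos\phi_j$, so that $\cos\phi_0=1/\pi$. Obtain $\xi'$ from $\xi$ by resampling $\xi-E_{j+1}\xi$, and put $z'=\sqrt2\xi'_-$. The correlation of $\xi$ and $\xi'$ is $\cos\phi_j$. Thus $\|E_{j+1}z^*\|^2=Ez^*z'=\pi\cos\chi(\phi_j)$. This gives $\phi_{j+1}=\chi(\phi_j)$, and so $\phi_j\ge c/(j+1)$.

For any constant $v$, exchangeability and the triangle inequality give

$$2E\big(z^*|f-v-z^*|\big)\ge E\big(\min(z^*,z')\,|z^*-z'|\big)\ge c\phi_j.$$

The last step holds because $\xi+\xi'$ and $\xi-\xi'$ are independent Gaussians with standard deviations of order $1$ and $\phi_j$. Finally, $\phi_j>0$ implies $E_{j+1}s^*>0$ almost surely, which proves the second claim. □

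The *defect* of $z\in\Delta$ is $\delta(z)=\frac12\|z\|^2-\|\Gamma^*z\|^2$. It controls how far $z$ is from the positive part of a Gaussian.

**Lemma 3.** *Let $z\in\Delta$ and $\delta=\delta(z)$.*

*(a) We have $\delta\ge0$, $\big|\|z\|-\sqrt\pi\big|\le C\sqrt\delta$, and*

$$\|z-z^*\|^3\le C\big(\delta+\delta^{3/2}+\langle s^*,z\rangle\big).$$

*(b) For all $\lambda\in\mathbb R$ and all nonnegative $s\in\mathcal H$,*

$$D:=\|\Gamma z-\lambda-s\|^2-\|\Gamma^*z\|^2-\sqrt2\lambda\ge0.$$

*If $\|z\|$ and $|\lambda|$ are at most $B$, then $\delta\le C_BD$.*

*Proof.* (a) Let $\gamma=2\Gamma\Gamma^*z$. Then $\langle z,\gamma\rangle=\|\gamma_+\|^2=2\|\Gamma^*z\|^2$, so

$$2\delta=\|z-\gamma_+\|^2+2\langle z,\gamma_-\rangle\ge0.$$

Write $\gamma_+=a\Psi f$ with $a\ge0$ and $\|f\|=\sqrt\pi$. Comparing means gives $|1-a|\le\sqrt{2\delta}$. Hence $\|z-\Psi f\|\le C\sqrt\delta$, which proves the bound on $\|z\|$.

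Let $\phi$ be the angle between $f$ and $z^*$, so that $\|\Psi f-z^*\|\le\sqrt\pi\phi$. Nonnegative numbers satisfy $(z-u)^2+2sz\ge\min(u,s)^2$. Therefore

$$\|z-\Psi f\|^2+2\langle s^*,z\rangle\ge E\min\big((\Gamma f)_-,\xi_+\big)^2\ge c\phi^3.$$

For the last inequality, represent $(\Gamma f,\xi)$ by a standard Gaussian vector in the plane. The event $\Gamma f<0<\xi$ is a sector of angle $\phi$. On its middle third, both $(\Gamma f)_-$ and $\xi_+$ are at least $c\phi$ times the radius. The triangle inequality now gives (a).

(b) Let $\omega$ be standard normal, and set

$$N=\|z\|\ge1,\qquad b=\|\Gamma^*z\|,\qquad \theta=\lambda/N,\qquad M=N\|(\theta+\omega)_+\|.$$

Since $s\ge0$, we have $D\ge M^2-b^2-\sqrt2N\theta$. Choose a unit vector $f$ with $b=\langle z,\Gamma f\rangle$. Then $b+\theta=\langle z,\theta+\Gamma f\rangle\le M$.

Suppose $\theta\ge0$. Pairing $(\theta+\omega)_+$ with the unit vector $\sqrt2\omega_+$ gives $M\ge N(1/\sqrt2+\theta/\sqrt\pi)$. Using $0\le b\le M-\theta$, we get

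$$D\ge\theta(2M-\theta-\sqrt2N)\ge(2/\sqrt\pi-1)\theta^2.$$

Suppose $\theta<0$. Then $b^2-M^2\le|\theta|(b+M)$, and $b\le N/\sqrt2$ by (a). Hence

$$D\ge|\theta|(\sqrt2N-b-M)\ge|\lambda|\big(\|\omega_+\|-\|(\theta+\omega)_+\|\big).$$

In both cases $D\ge0$, and $D\ge c_B\lambda^2$ under the stated bounds.

Convexity of $M^2$ in $\lambda$ gives $M^2\ge N^2/2+\sqrt2\lambda N/\sqrt\pi$. By (a), it follows that $D\ge\delta-C|\lambda|\sqrt\delta$. Thus $\delta\le2D+C\lambda^2\le C_BD$. □

Finally, define $J(f,f')=\|f\|^2+\|f'\|^2+2\sqrt2\langle f',\Gamma f\rangle$. For $f'\ge0$,

$$J(f,f')=\|f'-\Psi f\|^2+2\sqrt2\langle f',(\Gamma f)_+\rangle\ge0. \tag{3}$$

With $h=f-z^*$ and $h'=f'-z^*$, Lemma 1 gives

$$J(f,f')=\|h\|^2+\|h'\|^2+2\sqrt2\langle h',\Gamma h\rangle+2\sqrt2\langle s^*,f'\rangle. \tag{4}$$

## 3 Algorithms

We interleave the players by setting $z_{2t}=x^t$ and $z_{2t+1}=y^t$, with $z_0=z_1=1$. In the limit game, both $\mathcal{ALT}$ and CFR$^+$ maintain vectors $R_k=m_kz_k$, with $m_k\ge0$ and $z_k\in\Delta$. For $k\ge1$ they update

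$$R_{k+1}=(R_{k-1}-Kz_k+\lambda_k)_+=R_{k-1}-Kz_k+\lambda_k+s_k. \tag{5}$$

Here $\lambda_k$ is a scalar, $s_k\ge0$, and $s_kR_{k+1}=0$. By induction, $z_k$ is $\mathcal F_{k-1}$-measurable. Put

$$r_k=\|z_k-z^*\|,\qquad \kappa_k=\langle s_k,z^*\rangle+\langle s^*,z_k\rangle\ge0,\qquad \epsilon_k=\kappa_k+\delta(z_k).$$

Let $D_k$ be the quantity of Lemma 3(b) for $(z_k,\lambda_k,s_k)$. The following identities take the place of the usual descent lemma.

**Lemma 4.** *Every step of the form (5) satisfies*

$$\langle R_{k+1}-R_{k-1},z^*\rangle=\lambda_k+\kappa_k, \tag{6}$$

$$\|R_{k+1}\|^2-\|R_{k-1}\|^2+2\langle R_{k+1},\Gamma z_k\rangle-2\langle z_k,\Gamma R_{k-1}\rangle=(2m_{k+1}-\sqrt2)\lambda_k-D_k. \tag{7}$$

*Proof.* For (6), pair (5) with $z^*$ and use $Kz^*=s^*$. For (7), rewrite (5) as

$$R_{k+1}+(\Gamma z_k-\lambda_k-s_k)=R_{k-1}+\Gamma^*z_k$$

and take squared norms, using $\langle R_{k+1},\lambda_k+s_k\rangle=m_{k+1}\lambda_k$. □

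### 3.1 Alternating gradient descent-ascent

The iteration (2) becomes $z_{k+1}=\Pi(z_{k-1}-\tau Kz_k)$. This is (5) with $\lambda_k$ chosen to keep $m_k=1/\tau$ for all $k$.

**Theorem 1.** *If $0<\tau<\sqrt2$, then $\mathcal{ALT}$ satisfies, for all $k\ge1$,*

$$\frac ck\le r_k\le\frac Ck,\qquad \sum_{j\ge k}\kappa_j\le\frac C{k^2}.$$

*Proof.* The lower bound follows from Lemma 2. For the upper bounds, let $\beta=1-\tau/\sqrt2\in(0,1)$ and define

$$V_k=\beta(r_k^2+r_{k+1}^2)+(1-\beta)J(z_k,z_{k+1}).$$

By (3), $V_k\ge\beta r_k^2$. Expanding gives

$$V_k=\|z_k\|^2+\|z_{k+1}\|^2+2\tau\langle z_{k+1},\Gamma z_k\rangle-2\beta\langle z_k+z_{k+1},z^*\rangle+2\beta\pi.$$

Multiply (7) by $\tau^2$ and subtract $2\beta\tau$ times (6). The terms containing $\lambda_k$ cancel, leaving

$$V_{k-1}-V_k=2\beta\tau\kappa_k+\tau^2D_k\ge0. \tag{8}$$

Thus $\|z_k\|$ and $\kappa_k$ are bounded, and by (6) so is $\lambda_k$. Lemma 3 now gives

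$$V_{k-1}-V_k\ge c\epsilon_k,\qquad r_k^3\le C\epsilon_k.$$

By (4),

$$V_k\le C(r_k^2+r_{k+1}^2+\kappa_{k+1})\le C(\epsilon_k+\epsilon_{k+1})^{2/3}.$$

Consequently $V_{k-1}-V_{k+1}\ge cV_{k+1}^{3/2}$. Considering separately the cases $V_{k+1}\ge V_{k-1}/2$ and $V_{k+1}<V_{k-1}/2$, we obtain $V_{k+1}^{-1/2}-V_{k-1}^{-1/2}\ge c$. Hence $V_k\le C/k^2$. This bounds $r_k$, and summing (8) bounds the tail sums of $\kappa_j$. □

The restriction on $\tau$ is sharp.

**Theorem 2.** *If $\tau>\sqrt2$, then the iterates of $\mathcal{ALT}$ do not converge to $z^*$.*

*Proof.* Let $\sigma_k=\|z_k-E_{k-2}z_k\|$, so that $\sigma_1=1$. By the properties of $\Gamma$,

$$z_{k+1}=(u_k+\tau\sigma_k\omega_k)_+,$$

where $u_k$ is $\mathcal F_{k-1}$-measurable and $\omega_k$ is a standard normal independent of $\mathcal F_{k-1}$. The function $\nu(a)=\operatorname{Var}\big((a+\omega)_+\big)$ is positive and tends to one as $a\to\infty$. By induction $\sigma_k>0$, and

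$$\sigma_{k+1}^2=\tau^2\sigma_k^2\;E\,\nu\!\left(\frac{u_k}{\tau\sigma_k}\right).$$

Suppose that $z_k\to z^*$. Since $E_jz^*\to z^*$, we get $\sigma_k\to0$, and then $(u_k)_+\to z^*$. The event $z^*>0$ has probability $1/2$, so

$$\liminf_k\sigma_{k+1}^2/\sigma_k^2\ge\tau^2/2>1.$$

This contradicts $\sigma_k\to0$. □

### 3.2 Averaging schemes

Following Kroer [2019], let $w$ be nondecreasing with $w(0)=0<w(1)$, and set

$$S_T=\sum_{t=1}^Tw(t),\qquad (\bar x^T,\bar y^T)=\frac1{S_T}\sum_{t=1}^Tw(t)(x^t,y^t),\qquad \rho_T=\rho(\bar x^T,\bar y^T).$$

**Theorem 3.** *If $0<\tau<\sqrt2$, then $\mathcal{ALT}$ with any such averaging scheme satisfies*

$$\frac{c\,w(1)}{S_T}\le\rho_T\le\frac C{S_T}\sum_{t=1}^T\frac{w(t)-w(t-1)}t. \tag{9}$$

*For $w(t)=t^q$, $t\ge1$, the rates are as follows.*

- *If $0\le q<1$, then $\rho_T=\Theta(T^{-1-q})$.*
- *If $q=1$, then $c/T^2\le\rho_T\le CH_T/T^2$, where $H_T$ is the $T$th harmonic number.*
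- *If $q>1$, then $0<\limsup_TT^2\rho_T<\infty$.*

*Proof.* The upper bound uses only two consequences of Theorem 1:

$$\sup_{i\ge0}\|R_{k+2i}-R_k\|\le C/k,\qquad \sum_{j\ge k}\kappa_j\le C/k^2. \tag{10}$$

Let $e_k=R_{k+1}-R_{k-1}$. A bar denotes the average over $k=2t$, $1\le t\le T$, with weights $w(t)/S_T$. Averaging (5) and (6) gives

$$K\bar x^T=\bar s-\bar e+\langle\bar e,z^*\rangle-\bar\kappa. \tag{11}$$

Since $\bar s\ge0$, we have $\|(K\bar x^T)_-\|\le C\|\bar e\|+\bar\kappa$. Summation by parts gives

$$\bar e=\frac1{S_T}\sum_{t=1}^T\big(w(t)-w(t-1)\big)(R_{2T+1}-R_{2t-1}),\qquad \bar\kappa\le\frac C{S_T}\sum_{t=1}^T\frac{w(t)-w(t-1)}{t^2}. \tag{12}$$

The same argument with $k=2t+1$ applies to $\bar y^T$. Taking $v=0$ in the definition of $\rho$ and using (10) proves the upper bound in (9).

For the lower bounds, let $v$ attain $\rho(x,y)$. Apply $|a|=2a_+-a$ to $-v-Kx$ and to $v-Ky$, and pair each with $z^*$. This yields

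$$[Kx]+[Ky]+\langle s^*,x+y\rangle\le2\sqrt\pi\,\rho(x,y). \tag{13}$$

Lemma 2 gives $\langle s^*,x^1\rangle>0$, which proves the lower bound in (9).

It remains to rule out $\rho_T=o(T^{-2})$ when $q>1$. Assume that it holds. By (12), $\bar\kappa=o(T^{-2})$. By (11) and (13), $[\bar e]\le[K\bar x^T]+\bar\kappa=o(T^{-2})$. Define

$$u^T=\frac1{w(T)}\sum_{t=1}^T\big(w(t)-w(t-1)\big)y^{t-1}.$$

Then

$$\bar e=\frac{w(T)}{\tau S_T}(y^T-u^T),\qquad u^{T+1}-u^T=\Big(1-\frac{w(T)}{w(T+1)}\Big)(y^T-u^T).$$

Both scalar factors have order $1/T$, so $[u^{T+1}-u^T]=o(T^{-2})$. Since $u^T\to z^*$, summing gives $[u^T-z^*]=o(1/T)$. But $u^T$ is $\mathcal F_{2T}$-measurable, so this contradicts Lemma 2. □

Thus increasing averaging gains a full factor of $T$ over uniform averaging, and the exponent stops improving at $q=1$.

### 3.3 CFR$^+$

On a matrix game, CFR$^+$ is (5) with

$$R_0=R_1=0,\qquad \lambda_k=\langle z_{k-1},Kz_k\rangle,\qquad m_{k+1}=ER_{k+1},$$

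together with linear averaging. The quantity $\|R_k\|$ is the limiting Euclidean norm of the regret vector, and $1/m_k$ acts as a stepsize that the algorithm chooses for itself.

Bounded regrets are the standard route to a $1/T$ rate for the average. Here they imply much more. We have not proved that the regrets are bounded, so the next theorem is conditional.

**Theorem 4.** *Suppose that CFR$^+$ satisfies $\sup_k\|R_k\|<\infty$. Then $\limsup_k1/m_k<\sqrt2$, $r_k=\Theta(1/k)$, and the upper bound in (9) holds. In particular, linear averaging gives $\rho_T=O(H_T/T^2)$.*

*Proof.* **Convergence.** Put $e_k=R_{k+1}-R_{k-1}$. The choice of $\lambda_k$ gives $\langle R_{k-1},e_k\rangle=\langle R_{k-1},s_k\rangle\ge0$. Therefore

$$\|R_{k+1}\|^2\ge\|R_{k-1}\|^2+\|e_k\|^2,\qquad m_{k+1}(\lambda_k+\lambda_{k+1})=\langle R_{k+1},e_k\rangle\ge0. \tag{14}$$

These are known monotonicity properties of regret matching$^+$ [Burch et al., 2019, Zhang et al., 2025]. The first gives $e_k\to0$, so $\lambda_k+\kappa_k\to0$ by (6). The second then forces $\kappa_k\to0$ and $\lambda_k\to0$. By (5),

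$$\|z_k\|/\sqrt2\le\|\Gamma z_k-s_k\|=\|\Gamma^*z_k\|+o(1).$$

Hence $\delta(z_k)=o(\|z_k\|)$. Lemma 3(a) gives $\delta(z_k)\to0$ and $r_k\to0$.

**The stepsize.** We have $m_k=\|R_k\|/\|z_k\|$ and $\|z_k\|\to\sqrt\pi$. By (14), it suffices to find one index of each parity with $\|R_k\|^2>\pi/2$. Let $\omega=-\Gamma1$. Gaussian integration by parts gives

$$R_2=\omega_+,\qquad \Gamma^*z_2=-\sqrt{\pi/2},\qquad R_3=(\Gamma z_2)_-,\qquad \Gamma^*z_3=-z_2/\sqrt2.$$

Thus $\|R_3\|^2=\pi/2$. Since $z_3\ne z^*$ by Lemma 2, the odd subsequence is not constant, and (14) gives a strict increase. For the even subsequence,

$$R_4=\big((1-\sqrt\pi)\omega_++\omega+\sqrt{\pi-1}\,\omega'+\lambda_3\big)_+,\qquad \lambda_3=\frac\pi{\sqrt2}-\sqrt{\frac\pi2},$$

where $\omega'$ is a standard normal independent of $\omega$. The terms not involving $\omega'$ have mean $\lambda_3-(\sqrt\pi-1)/\sqrt{2\pi}>0.65$. Jensen's inequality in $\omega$ gives

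$$\|R_4\|^2\ge E\big(0.65+\sqrt{\pi-1}\,\omega'\big)_+^2\ge\frac{\pi-1}2+1.3\sqrt{\frac{\pi-1}{2\pi}}>\frac\pi2.$$

**The rate.** Take $k$ large. Set $a_k=\langle R_k,z^*\rangle/\pi$ and $R_k^\circ=R_k-a_kz^*$, and define

$$W_k=a_k\|R_{k+1}^\circ\|^2+a_{k+1}\|R_k^\circ\|^2+2\langle R_{k+1},\Gamma R_k\rangle+\sqrt2\pi a_ka_{k+1}.$$

With $f_k=R_k/a_k$, this reads

$$\frac{W_k}{a_ka_{k+1}}=\sum_{j=k}^{k+1}\Big(a_j-\frac1{\sqrt2}\Big)\|f_j-z^*\|^2+\frac{J(f_k,f_{k+1})}{\sqrt2}.$$

We have $a_j-m_j\to0$ and $\|f_j-z^*\|=\Theta(r_j)$. The stepsize bound, (3), (4), and Lemma 3 therefore give

$$cr_k^2\le W_k\le C(\epsilon_k+\epsilon_{k+1})^{2/3}. \tag{15}$$

Let $\hat\epsilon_k=\epsilon_{k-1}+\epsilon_k+\epsilon_{k+1}$. For $|j-k|\le1$, Lemma 3(a) gives

$$\|R_j^\circ\|^2=O(\hat\epsilon_k^{2/3}),\qquad \frac{a_j}{m_j}=\frac{\|z_j\|^2+\pi-r_j^2}{2\pi}=1+O(\hat\epsilon_k^{1/2}).$$

We also have

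$$\lambda_k=\langle z_{k-1}-z^*,K(z_k-z^*)\rangle+\langle s^*,z_{k-1}-z_k\rangle,\qquad a_{k+1}-a_{k-1}=\frac{\lambda_k+\kappa_k}\pi, \tag{16}$$

so both of these quantities are $O(\hat\epsilon_k^{2/3})$. Using $\|R_j\|^2=\|R_j^\circ\|^2+\pi a_j^2$, we find that, up to an error $O(\hat\epsilon_k^{7/6})$, the quotient $(W_k-W_{k-1})/m_k$ equals the left side of (7) minus $(2m_{k+1}-\sqrt2)(\lambda_k+\kappa_k)$. Hence

$$W_k-W_{k-1}=-m_k\big((2m_{k+1}-\sqrt2)\kappa_k+D_k\big)+O(\hat\epsilon_k^{7/6})\le-c\epsilon_k+C\hat\epsilon_k^{7/6}. \tag{17}$$

Sum (17) from $k+1$ onward. The error terms can be absorbed because $\epsilon_j\to0$. By (15), $\Sigma_k=\sum_{j\ge k}\epsilon_j$ is finite and satisfies

$$\Sigma_k\le C(\epsilon_k+\epsilon_{k+1})^{2/3}=C(\Sigma_k-\Sigma_{k+2})^{2/3}.$$

As in Theorem 1, $\Sigma_k=O(k^{-2})$. Some $j\in[k/2,k]$ therefore has $\epsilon_j+\epsilon_{j+1}=O(k^{-3})$. By (15) and (17), $W_k\le W_j+C\Sigma_j=O(k^{-2})$. Thus $r_k=O(1/k)$, and Lemma 2 gives the matching lower bound.

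Finally, (16) now gives $a_{k+1}-a_{k-1}=O(k^{-2})$. So (10) holds, and the upper bound in (9) follows as before. □

## 4 Random matrix games

We now connect the limit game to (1). Multiply strategies by $n$, put $\hat A=A/\sqrt n$, and use the inner product $\langle u,u'\rangle=\frac1n\sum_iu_iu_i'$. In these units the stepsize in (2) is $\tau$, distances are $\sqrt n$ times the original Euclidean distances, and $\rho$ is unchanged. We use the standard fact that $\|\hat A\|\to2$ in probability.

An *entrywise first-order method* is a finite sequence of operations, independent of $n$, on vectors indexed by rows or by columns. It starts from all-ones vectors. Each operation does one of the following:

- apply a Lipschitz function entrywise to earlier vectors on the same side;
- project onto the simplex;
- multiply a vector by a function of inner products of earlier same-side vectors, where the function is continuous at their limiting values;
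- multiply by $\hat A$ or $-\hat A^\top$.

This covers any fixed number of steps of $\mathcal{ALT}$, CFR$^+$, and the Euclidean primal-dual and mirror prox algorithms, with any averaging scheme. The method's *counterpart* performs the same operations in $\mathcal H$, using $K$ for both matrices.

The next lemma is a form of state evolution. Its proof uses the conditioning argument of Bolthausen [2014] and Bayati and Montanari [2011].

**Lemma 5.** *The joint empirical distribution of the row-side vectors of such a method converges in probability, in Wasserstein-2 distance, to the joint law of their counterparts. The same holds on the column side.*

*Proof.* We use induction on the operations. Errors that tend to zero in norm remain negligible under all of them. Lipschitz maps and scalar multiplications preserve the convergence. So does projection, because its threshold is the unique solution $c$ of $\langle(f+c)_+,1\rangle=1$ and therefore converges.

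Consider a product $\hat Ay$; the other case is symmetric. Let $y_1,\dots,y_k$ and $x_1,\dots,x_l$ be the vectors multiplied so far. Apply Gram–Schmidt using the deterministic coefficients of their counterparts, and discard any vector whose counterpart becomes zero. We may thus assume that the counterparts of $y_1,\dots,y_k,y$ are orthonormal, and likewise those of $x_1,\dots,x_l$.

Conditionally on the earlier products, $\hat A$ is a fresh Gaussian matrix between the orthogonal complements of the two spans already queried. These spans have bounded dimension, so

$$\hat Ay=\omega+\sum_j\langle\hat A^\top x_j,y\rangle x_j+o(1), \tag{18}$$

where $\omega$ is a standard Gaussian vector independent of the earlier vectors.

Use the same names for the counterparts. Inductively, every row-side variable is a function of $\Gamma y_1,\dots,\Gamma y_k$, and every column-side variable is a function of $\Gamma x_1,\dots,\Gamma x_l$. Hence $\Gamma y$ is a standard normal independent of the earlier row-side variables. If $f$ is orthogonal to all $x_j$, then $\Gamma f$ is independent of $y$, so $\langle\Gamma^*y,f\rangle=0$. Thus $\Gamma^*y$ lies in the span of the $x_j$, and

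$$Ky=\Gamma y-\sum_j\langle Kx_j,y\rangle x_j.$$

This matches (18) and completes both inductions. □

To locate the equilibrium of the finite game, we use the following comparison inequality.

**Lemma 6** (Gordon [1988]). *Let $S$ and $U$ be compact subsets of the spheres of radius $N$ and $1$. Let $\omega,\omega'\in\mathbb R^n$ and $\omega_0\in\mathbb R$ be standard Gaussian, independent of each other and of $A$. For every $a\in\mathbb R$,*

$$\Pr\Big(\min_{x\in S}\max_{u\in U}\langle x,\hat Au\rangle+\frac{N\omega_0}{\sqrt n}\ge a\Big)\ge\Pr\Big(\min_{x\in S}\max_{u\in U}\big(\langle\omega,x\rangle+N\langle\omega',u\rangle\big)\ge a\Big).$$

**Theorem 5.** *Let an entrywise first-order method output strategies $(x,y)$ with counterpart $(x_\infty,y_\infty)$, and let $(x^\star,y^\star)$ be an equilibrium of (1). In the rescaled units, as $n\to\infty$,*

$$\|x-x^\star\|\to\|x_\infty-z^*\|,\qquad \|y-y^\star\|\to\|y_\infty-z^*\|,\qquad \rho(x,y)\to\rho(x_\infty,y_\infty)$$

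*in probability. If the method uses $j$ matrix-vector products, both limiting distances are at least $c/(j+1)$.*

*Proof.* The residual is a Wasserstein-Lipschitz function of the empirical distributions of $\hat A^\top x$ and $\hat Ay$, so it converges by Lemma 5. The counterpart of the output is $\mathcal F_j$-measurable, so the last claim will follow from Lemma 2.

For the distances, define convex sets of strategies

$$X_\varepsilon=\{x:\|(\hat A^\top x)_+\|\le\varepsilon\},\qquad Y_\varepsilon=\{y:\|(\hat Ay)_-\|\le\varepsilon\}.$$

Apply Lemma 6 with $S$ the strategies of norm $N$ and $U$ the nonnegative unit vectors. The maximum on its left side is at most $\|(\hat A^\top x)_+\|$. For $f=\omega_-/\|\omega_-\|$ and $x\in S$, comparing means gives

$$\langle f,x\rangle=N-\frac{\|x-Nf\|^2}{2N}\le N-\frac{(1-N\langle f,1\rangle)^2}{2N}.$$

Both $\|\omega_-\|$ and $\|\omega'_+\|$ tend to $1/\sqrt2$, and $\langle f,1\rangle\to1/\sqrt\pi$. Hence

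$$\min_{x\in S}\|(\hat A^\top x)_+\|\ge\frac{(1-N/\sqrt\pi)^2}{2\sqrt2N}-o(1)$$

in probability.

Fix a small $\zeta>0$. All statements below hold with probability tending to one. For a sufficiently small fixed $\varepsilon>0$, the set $X_\varepsilon$ avoids the spheres of radii $\sqrt\pi\pm\zeta$. By symmetry, so does $Y_\varepsilon$.

Run $\mathcal{ALT}$ with $\tau=1$ for a large fixed number $t$ of steps. By Theorem 1 and Lemma 5, we have $x^t\in X_{\varepsilon/2}$ and $y^t\in Y_{\varepsilon/2}$, and both norms lie between the two radii. By convexity, $X_\varepsilon$ and $Y_\varepsilon$ lie entirely between the two spheres. The parallelogram law then bounds their diameters by $C\sqrt\zeta$.

Let $v=\langle x^\star,\hat Ay^\star\rangle$. If $v\le0$, then $x^\star\in X_0$, so $\|x^\star\|\le2$ and $v\ge\langle x^\star,\hat Ay^t\rangle\ge-\varepsilon$. Since $\hat Ay^\star\ge v$, it follows that $y^\star\in Y_\varepsilon$. The case $v\ge0$ is symmetric. In either case, $(x^\star,y^\star)$ is within $C\sqrt\zeta$ of $(x^t,y^t)$.

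Apply Lemma 5 to the given method together with this run of $\mathcal{ALT}$. Letting $t\to\infty$ and then $\zeta\to0$ proves convergence of the distances. □

In particular, $d_T^2=r_{2T}^2+r_{2T+1}^2$ for $\mathcal{ALT}$, and Theorems 1–3 give the claims of the introduction.
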